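# A short proof of the comparison theorem for data augmentation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Hobert (2016) compared two data augmentation (DA) algorithms that share a target and are linked by a Markov kernel. The kernel must carry the latent marginal of the second algorithm to that of the first, and must express the second conditional density of the target variable as a mixture of the first. For Harris ergodic chains, they showed that the second algorithm is at least as efficient as the first, and that its operator norm is at most $\gamma^2$ times that of the first, where $\gamma$ is the maximal correlation of the linked latent variables. We prove this theorem with two elementary inequalities, without a sandwich representation, a disintegration or any earlier comparison theorem. The argument also removes the topological assumption on the latent space and gives an asymptotic variance bound involving $\gamma$, which is attained in a Gaussian example.

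**MSC 2020 subject classifications:** Primary 60J22; secondary 60F05, 65C05.

**Keywords and phrases:** Asymptotic variance, data augmentation, efficiency ordering, maximal correlation, operator norm.

**Contents**

1. Introduction
2. A direct proof of the comparison theorem
   - 2.1 Markov chain background
   - 2.2 The main result
   - 2.3 A toy example
3. Verifying the variance formula when the series diverges

## 1. Introduction

Let $f_X$ be a density on $\mathsf X$ that is hard to sample directly, and let $f(x,y)$ be a joint density with $x$-marginal $f_X$. The data augmentation (DA) algorithm of Tanner and Wong (1987) moves from $x$ to $x'$ through a latent draw $y$. Its Markov transition density (Mtd) is

$$k(x'\mid x)=\int f_{X|Y}(x'\mid y)\,f_{Y|X}(y\mid x)\,\mu_Y(dy).$$

A second joint density $\tilde f$ with the same $x$-marginal gives a competing Mtd $\tilde k$. Write $K$ and $\tilde K$ for the corresponding operators on mean-zero functions.

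Choi and Hobert (2016) (hereafter, C&H) gave a criterion for preferring $\tilde k$. Suppose that both chains are Harris ergodic, and that a Markov kernel $R$ carries $\tilde f_Y$ to $f_Y$ and mixes the densities $f_{X|Y}$ into $\tilde f_{X|Y}$. Their Theorem 2.1 states that $\tilde k$ is then at least as good as $k$ in the efficiency ordering, and that $\|\tilde K\|\le\gamma^2\|K\|$. Here $\gamma$ is the maximal correlation of the two latent variables joined by $R$.

The only earlier proof that we know of is that of C&H, which has four stages.

1. A reversal of $R$ is constructed from results of Parthasarathy (1967), Ramachandran (1979) and Faden (1985). This uses the assumption that the latent space is a Borel subset of a complete separable metric space.
2. The reversal is used to rewrite $\tilde k$ as a sandwich version of $k$.
3. The efficiency ordering is obtained from Corollary 1 of Hobert and Marchev (2008), which rests on the ordering theorem of Mira and Geyer (1999).
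4. The norm bound is obtained from the sandwich inequality of Hobert and Román (2011), which builds on Yu and Meng (2011), together with Theorem 3.2 of Liu et al. (1994).

Simpler proofs of the Mira–Geyer implication are available (Sherlock, 2018; Salmon and Rosenthal, 2024). They shorten the third stage and leave the others in place.

We replace all four stages. The hypotheses allow us to simulate a three-term Markov chain $\tilde Y\to Y\to X$ in which $(X,Y)\sim f$ and $(X,\tilde Y)\sim\tilde f$. Applying the definition of maximal correlation to $\mathrm E[g(X)\mid\tilde Y]$ and $\mathrm E[g(X)\mid Y]$ gives

$$\langle \tilde Kg,g\rangle\le\gamma^2\langle Kg,g\rangle$$

for every mean-zero, square-integrable $g$. Taking a supremum yields the norm bound, and expanding one square yields the efficiency ordering. Apart from textbook facts, the only outside result needed is the central limit theorem (CLT) of Kipnis and Varadhan (1986), which concerns a single chain.

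The individual devices are classical. The three-term chain is a garbling in the sense of Blackwell (1953), and the link between maximal correlation and conditional expectation goes back to Rényi (1959). The conditional-expectation form of a DA operator is due to Amit (1991) and Liu et al. (1994), and the latter paper uses it in a similar way to compare collapsed samplers. The expanded square is the usual proof that inversion reverses the order of positive operators. It underlies the variational approach of Caracciolo et al. (1990); see also Andrieu and Vihola (2016) and Sherlock (2018). Discounting the autocovariances follows Tierney (1998). Our contribution is to show that these devices apply directly to the hypotheses of C&H, so that neither the reversal nor the sandwich has to be built.

Section 2 gives the background, the proof and an example. C&H assign infinite asymptotic variance to a function for which the CLT fails, and Section 3 checks that the standard variance formula agrees with this convention. That check involves only one chain.

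## 2. A direct proof of the comparison theorem

### 2.1. Markov chain background

All spaces carry countably generated $\sigma$-algebras, and all densities are taken with respect to $\sigma$-finite measures. This covers the separable metric spaces of C&H. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f_X)$, and $L^2_0(f_X)$ for its mean-zero subspace. Let $(Kg)(x)=\int g(x')\,k(x'\mid x)\,\mu_X(dx')$, and let $\|K\|$ be the norm of $K$ on $L^2_0(f_X)$.

If $(X,Y)\sim f$, the definition of $k$ says that $(Kg)(X)=\mathrm E\big[\mathrm E[g(X)\mid Y]\,\big|\,X\big]$. Hence, for $g,h\in L^2(f_X)$,

$$\langle Kg,h\rangle=\mathrm E\big[\,\mathrm E[g(X)\mid Y]\;\mathrm E[h(X)\mid Y]\,\big]. \tag{2.1}$$

So $K$ is self-adjoint, and two applications of Jensen's inequality give

$$\|Kg\|^2\le\langle Kg,g\rangle\le\|g\|^2. \tag{2.2}$$

Every autocovariance $\langle K^ng,g\rangle$ is nonnegative, since it equals $\|K^mg\|^2$ when $n=2m$ and $\langle K(K^mg),K^mg\rangle$ when $n=2m+1$. The Cauchy–Schwarz inequality in (2.1) gives $\langle Kg,h\rangle^2\le\langle Kg,g\rangle\langle Kh,h\rangle$, and therefore

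$$\|K\|=\sup\big\{\langle Kg,g\rangle: g\in L^2_0(f_X),\ \|g\|\le1\big\}. \tag{2.3}$$

Now let the DA chain $\{\Phi_m\}_{m\ge0}$ be Harris ergodic, meaning irreducible, aperiodic and positive Harris recurrent. For $g\in L^2_0(f_X)$, put $S_n=\sum_{m=0}^{n-1}g(\Phi_m)$. Set $\sigma_g^2(k)=\sigma^2$ if $S_n/\sqrt n$ converges in distribution to $N(0,\sigma^2)$, and set $\sigma_g^2(k)=\infty$ if there is no such limit. A general $g\in L^2(f_X)$ is centered first. We allow $\sigma^2=0$, which by (2.4) below occurs only for almost everywhere constant functions.

The initial distribution is irrelevant to this definition. Indeed, any fixed number of summands can be discarded, and the law of $\Phi_m$ converges to $f_X$ in total variation from every start (Meyn and Tweedie, 1993, Theorem 13.3.3). The efficiency ordering $\tilde k\succeq_E k$ means that $\sigma_g^2(\tilde k)\le\sigma_g^2(k)$ for all $g\in L^2(f_X)$.

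We use the standard formula

$$\sigma_g^2(k)=\|g\|^2+2\sum_{n=1}^\infty\langle K^ng,g\rangle\in[0,\infty],\qquad g\in L^2_0(f_X). \tag{2.4}$$

In stationarity, $n^{-1}\operatorname{Var}S_n=\|g\|^2+2\sum_{j=1}^{n-1}(1-j/n)\langle K^jg,g\rangle$, which increases to the right side of (2.4). The theorem of Kipnis and Varadhan (1986) states that, for a stationary, ergodic, reversible chain and a mean-zero, square-integrable $g$, a finite limit $\sigma^2$ of $n^{-1}\operatorname{Var}S_n$ implies that $S_n/\sqrt n$ converges in distribution to $N(0,\sigma^2)$. This gives (2.4) when the series converges. When it diverges, (2.4) says that there is no CLT, and this is proved in Section 3.

### 2.2. The main result

Let $f$ be a density on $\mathsf X\times\mathsf Y$ with respect to $\mu_X\times\mu_Y$, and let $\tilde f$ be a density on $\mathsf X\times\tilde{\mathsf Y}$ with respect to $\mu_X\times\tilde\mu_Y$. Assume that both have $x$-marginal $f_X$. Section 2.1 applies to each of them.

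The maximal correlation of a pair $(\tilde Y,Y)$ is the least $\gamma\in[0,1]$ such that

$$\mathrm E[\tilde UU]\le\gamma\,(\mathrm E\tilde U^2)^{1/2}(\mathrm EU^2)^{1/2}$$

whenever $\tilde U$ and $U$ are mean-zero, square-integrable functions of $\tilde Y$ and $Y$, respectively.

The case $\tilde{\mathsf Y}=\mathsf Y$, $\tilde\mu_Y=\mu_Y$ of the following result contains Theorem 2.1 of C&H.

**Theorem 2.1.** *Let $R$ be a Markov kernel from $\tilde{\mathsf Y}$ to $\mathsf Y$ such that*

$$\tilde f_{X|Y}(x\mid\tilde y)=\int_{\mathsf Y}f_{X|Y}(x\mid y)\,R(\tilde y,dy) \tag{2.5}$$

*and*

$$\int_{\tilde y\in\tilde{\mathsf Y}}R(\tilde y,dy)\,\tilde f_Y(\tilde y)\,\tilde\mu_Y(d\tilde y)=f_Y(y)\,\mu_Y(dy). \tag{2.6}$$

*Let $\gamma$ be the maximal correlation of a pair $(\tilde Y,Y)$ with law $R(\tilde y,dy)\,\tilde f_Y(\tilde y)\,\tilde\mu_Y(d\tilde y)$. Then $\|\tilde K\|\le\gamma^2\|K\|$. If both DA chains are Harris ergodic, then $\tilde k\succeq_Ek$, and in fact, for every $g\in L^2_0(f_X)$,*

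$$\sigma_g^2(\tilde k)\le\|g\|^2+2\sum_{n=1}^\infty\gamma^{2n}\langle K^ng,g\rangle\le\sigma_g^2(k). \tag{2.7}$$

*Proof.* Draw $\tilde Y\sim\tilde f_Y$, then $Y\sim R(\tilde Y,\cdot)$, and then $X\sim f_{X|Y}(\cdot\mid Y)$. Condition (2.5) gives $(X,\tilde Y)\sim\tilde f$, and condition (2.6) gives $(X,Y)\sim f$.

For $g\in L^2_0(f_X)$, put $\tilde U=\mathrm E[g(X)\mid\tilde Y]$ and $U=\mathrm E[g(X)\mid Y]$. Both have mean zero. By construction, $U$ also equals $\mathrm E[g(X)\mid\tilde Y,Y]$, so

$$\mathrm E\tilde U^2=\mathrm E[\tilde U\,g(X)]=\mathrm E[\tilde UU]\le\gamma\,(\mathrm E\tilde U^2)^{1/2}(\mathrm EU^2)^{1/2}.$$

Thus $\mathrm E\tilde U^2\le\gamma^2\,\mathrm EU^2$. By (2.1), this reads

$$\langle\tilde Kg,g\rangle\le\gamma^2\langle Kg,g\rangle\qquad\text{for all }g\in L^2_0(f_X), \tag{2.8}$$

and (2.3) gives $\|\tilde K\|\le\gamma^2\|K\|$.

Next, fix $g\in L^2_0(f_X)$ and $0<s<1$. Put $A=I-s\gamma^2K$, which is self-adjoint and nonnegative by (2.2). The series

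$$u=\sum_{n=0}^\infty(s\tilde K)^ng\qquad\text{and}\qquad v=\sum_{n=0}^\infty(s\gamma^2K)^ng$$

converge in $L^2_0(f_X)$ and satisfy $(I-s\tilde K)u=g=Av$. By (2.8), $\langle Au,u\rangle\le\langle(I-s\tilde K)u,u\rangle=\langle g,u\rangle$. Hence

$$0\le\langle A(u-v),u-v\rangle=\langle Au,u\rangle-2\langle g,u\rangle+\langle g,v\rangle\le\langle g,v\rangle-\langle g,u\rangle,$$

that is,

$$\sum_{n=1}^\infty s^n\langle\tilde K^ng,g\rangle\le\sum_{n=1}^\infty s^n\gamma^{2n}\langle K^ng,g\rangle.$$

All terms are nonnegative. Letting $s\uparrow1$ and using (2.4) and $\gamma\le1$ gives (2.7), and with it $\tilde k\succeq_Ek$. $\square$

**Remark 2.1.** Each of the three draws in the proof uses a distribution supplied by the hypotheses. No reverse kernel has to be constructed, which is why the latent spaces need no topology. The sandwich representation of $\tilde k$ is an intermediate step in C&H and is not part of the statement of their theorem. We neither use nor reprove it.

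**Remark 2.2.** Allowing two latent spaces simplifies the application to collapsing. Given a joint density $f(x,y,z)$, let $k$ use the latent variable $(y,z)$ and let $\tilde k$ use $y$ alone. The kernel that keeps $y$ and draws $z$ from $f_{Z|Y}(\cdot\mid y)$ satisfies (2.5) and (2.6). For Harris ergodic chains, this gives Proposition 4.1 of C&H without their auxiliary density for $z$.

### 2.3. A toy example

The normal hierarchical model in Section 2.3 of C&H shows that the first inequality in (2.7) can be an equality with $0<\gamma<1$. Let $D>1$. After a shift and a sign change, that model is

$$\tilde Y\sim N(0,1),\qquad Y\mid\tilde Y\sim N(\tilde Y,D-1),\qquad X\mid(\tilde Y,Y)\sim N(Y,1).$$

Take $f$ and $\tilde f$ to be the densities of $(X,Y)$ and $(X,\tilde Y)$, and take $R$ to be the conditional law of $Y$ given $\tilde Y$. Conditions (2.5) and (2.6) hold by construction. Both Mtds are strictly positive, so both chains are Harris ergodic.

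For a bivariate normal pair, the maximal correlation is the absolute value of the ordinary correlation (Gebelein, 1941). Thus $\gamma^2=1/D$. For $g(x)=x$, we have $\|g\|^2=1+D$ and

$$Kg=\frac{D}{1+D}\,g,\qquad\tilde Kg=\frac1{1+D}\,g.$$

It follows that $\langle\tilde K^ng,g\rangle=\gamma^{2n}\langle K^ng,g\rangle$ for every $n$. The first two members of (2.7) both equal $(1+D)(1+2/D)$, while $\sigma_g^2(k)=(1+D)(1+2D)$.

## 3. Verifying the variance formula when the series diverges

If asymptotic variance is defined as $\lim n^{-1}\operatorname{Var}S_n$, then (2.4) is immediate and this section is unnecessary. Under the convention of C&H, one must also know that a CLT forces this limit to be finite. Any proof that compares limiting variances needs this fact, including the original one.

For reversible chains, the question was raised by Häggström and Rosenthal (2007) and answered by Brown et al. (2026, Corollary 3.3) on Polish spaces. We include a short proof for DA chains so that nothing here depends on their theorem. The geometrically stopped characteristic function below, its recursion and its norm estimate appear in their argument. Inequality (2.2) lets us finish without solving a Poisson equation.

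**Proposition 3.1.** *Let $k$ be a Harris ergodic DA Mtd, and let $g\in L^2_0(f_X)$. If $S_n/\sqrt n$ converges in distribution to $N(0,\sigma^2)$ for some $\sigma^2<\infty$, then $\sum_{n\ge0}\langle K^ng,g\rangle<\infty$.*

*Proof.* We allow complex-valued functions. Inequality (2.2) extends to them by separating real and imaginary parts.

For $0<t<1$, let $T$ be independent of the chain, with $\Pr(T=n)=t^2(1-t^2)^{n-1}$ for $n\ge1$. Define

$$w_t(x)=\mathrm E\big[e^{itS_T}\mid\Phi_0=x\big],$$

so that $|w_t|\le1$. As $t\downarrow0$, $T\to\infty$ in probability and $t^2T$ converges in law to a unit exponential variable $W$. The CLT holds from every $x$, and the characteristic functions of $S_n/\sqrt n$ converge locally uniformly. Conditioning on $T$ therefore gives, for every $x$,

$$w_t(x)\to c:=\mathrm E\,e^{-\sigma^2W/2}=(1+\sigma^2/2)^{-1}>0.$$

Conditioning instead on whether $T=1$, and using the Markov property, gives

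$$e^{-itg}\,w_t=t^2+(1-t^2)\,Kw_t. \tag{3.1}$$

We draw two conclusions from (3.1). First, convexity and (2.2) yield $\|w_t\|^2\le t^2+\|Kw_t\|^2\le t^2+\langle Kw_t,w_t\rangle$, so

$$\langle(I-K)w_t,w_t\rangle\le t^2. \tag{3.2}$$

Second, rearranging (3.1) shows that, as $t\downarrow0$,

$$\frac{(I-K)w_t}{t}=\frac{1-e^{-itg}}{t}\,w_t+t\,(1-Kw_t)\longrightarrow icg. \tag{3.3}$$

The convergence is pointwise and dominated by $|g|+2$, so it holds in $L^2(f_X)$.

Fix $0<s<1$ and put $h=\sum_{n\ge0}(sK)^ng$. The Cauchy–Schwarz inequality for the nonnegative form $\langle(I-K)\,\cdot,\cdot\rangle$, together with (3.2), gives

$$\big|\langle t^{-1}(I-K)w_t,h\rangle\big|^2\le\langle(I-K)h,h\rangle\le\langle(I-sK)h,h\rangle=\langle g,h\rangle.$$

Letting $t\downarrow0$ and using (3.3), we obtain $c^2\langle g,h\rangle^2\le\langle g,h\rangle$. Hence $\sum_{n\ge0}s^n\langle K^ng,g\rangle=\langle g,h\rangle\le c^{-2}$, and the result follows on letting $s\uparrow1$. $\square$
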